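\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Mixed Kantian Equilibria Are NP-Hard:\\ A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Istrate proved that it is NP-hard to decide whether the two players of a symmetric game can reach a given expected payoff by using the same mixed strategy. His proof rests on the Motzkin--Straus theorem. We give a direct reduction from satisfiability whose correctness follows from one identity, obtained by completing a square. It applies to the same restricted class of games, those with a symmetric $0/1$ payoff matrix and zero diagonal, and the only outside result it uses is the NP-hardness of satisfiability. The instances are classical; what we simplify is their analysis.
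\end{abstract}

\section{Introduction}

A solution concept can guide the design of artificial agents only if the agents are able to compute what it prescribes. At first sight \emph{Kantian optimization} \cite{roemer}, like the related notion of \emph{superrationality} \cite{hofstadter}, does well on this count. A Kantian agent need not predict anyone else's behavior. It asks which strategy would be best if everybody adopted it. For pure strategies in a symmetric game, the answer can be read off the diagonal of the payoff matrix.

Randomization changes the picture. The central complexity result of Istrate's study of Kantian equilibria \cite[Theorem~2]{istrate} says that the question becomes NP-hard for mixed strategies, already with two players. His proof is brief because it delegates the work to the Motzkin--Straus theorem \cite{ms}: if $A$ is the adjacency matrix of a graph with clique number $\omega$, then the maximum of $x^{T}Ax$ over probability vectors $x$ is $1-1/\omega$.

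We address two questions.

\begin{itemize}
\item[1.] \textit{Does the hardness result need the Motzkin--Straus theorem, or the argument behind it?}

It needs neither. Let each player name a clause of a CNF formula and a literal of that clause. Pay both players unless they name the same clause or opposite literals. \textbf{Computing the probability that they are not paid proves the theorem} (Theorem~\ref{thm:main}). Avoiding equal clauses forces a common strategy to visit every clause, and avoiding opposite literals forces it to be consistent.

\item[2.] \textit{Does the simpler proof give a weaker hardness result?}

No. As in \cite{istrate}, the payoff matrix is the adjacency matrix of a graph and the target payoff has the form $1-1/m$. The same identity also yields a reduction from CLIQUE, and shows that it is NP-hard to come within an additive $1/(16N^{2})$ of the optimum in such games with $N$ actions (Theorem~\ref{thm:approx}).
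\end{itemize}

Section~\ref{sec:related} describes earlier proofs and what we borrow from them, and Section~\ref{sec:prelim} fixes notation. The whole proof is in Section~\ref{sec:proof}; Section~\ref{sec:compare} compares it with the standard one. Section~\ref{sec:further} contains supplements on which the proof does not depend. One of them is membership in NP, which was asked about in \cite{istrate} and follows from a theorem of Vavasis \cite{vavasis}.

\section{Related Work}
\label{sec:related}

Maximizing a quadratic form over the simplex is known as \emph{standard quadratic optimization} \cite{bomze}. The usual proof of its hardness, and the simplest earlier one we know for $0/1$ matrices, combines Karp's reduction from satisfiability to CLIQUE \cite{karp} with the Motzkin--Straus theorem. \textbf{Our payoff matrix is the adjacency matrix of Karp's graph}, so we claim no novelty for the construction. The closest recent treatment is that of Miri, Emami and Wang \cite[Theorem~3.1 and Proposition~4.4]{miri}. They apply a regularized Motzkin--Straus theorem to this graph, and prove that theorem by moving probability mass until the support is a clique.

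A second group of reductions starts from number problems. Murty and Kabadi \cite{mk} use SUBSET SUM, as do Chen and Xia \cite{chenxia}, who obtain hardness with only one negative eigenvalue. Porumbel \cite[Section~5.2]{porumbel} records a very short reduction from PARTITION to quadratic minimization over the nonnegative orthant. Its objective is a sum of squares and nonnegative products, all of which must vanish. Our identity has this familiar shape. These reductions, however, put the input numbers into the coefficients, and do not give hardness for $0/1$ payoffs.

Games built from formulas are also common, as is the device of forcing a strategy to spread over blocks of actions; see Conitzer and Sandholm \cite{cs} for Nash equilibria. Chu and Halpern \cite{ch} use a common-payoff game in which nature selects the clause. Tewolde et al.\ \cite[Appendix~E.2]{tewolde} reduce 2-MINSAT to optimal play by an absentminded agent with one information set, visited at most twice, and no chance moves. This is again quadratic optimization over a simplex. Their result allows inverse-polynomial error, but is not stated for $0/1$ payoffs.

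Our contribution is the observation that on Karp's graph one can omit the mass-moving argument and put nothing in its place. We are not aware of an earlier proof that does so, although an argument this elementary may be known informally.

\section{Preliminaries}
\label{sec:prelim}

A \emph{two-player symmetric game} is given by a finite nonempty set of actions and a rational square matrix $A$ indexed by them. When the players choose $a$ and $b$, they receive $A_{ab}$ and $A_{ba}$ respectively. We call the game a \emph{graph game} if $A$ is symmetric, has entries in $\{0,1\}$, and has zero diagonal.

A \emph{mixed strategy} is a probability vector $x$ indexed by the actions, and its \emph{support} is $\{a:x_a>0\}$. If both players draw independently from $x$, each has expected payoff
\[
U(x)=x^{T}Ax .
\]

\begin{definition}[\cite{istrate}]
A \emph{mixed Kantian equilibrium} is a mixed strategy that maximizes $U$. The problem MIXED KANTIAN EQUILIBRIUM is the following.
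\begin{itemize}
\item[] INPUT: The matrix $A$ of a two-player symmetric game and a rational number $r$.
\item[] TO DECIDE: Does some mixed strategy $x$ satisfy $U(x)\geq r$?
\end{itemize}
\end{definition}

A \emph{literal} is a Boolean variable $z$ or its negation $\neg z$, and these two literals are \emph{opposite}. A \emph{clause} is a nonempty set of literals. SAT asks, given clauses $C_1,\ldots,C_m$ with $m\geq 1$, whether some truth assignment makes a literal of every clause true. It is NP-hard, even when each clause has at most three literals \cite{cook,karp}.

\section{The Intractability of Mixed Kantian Play}

\subsection{The Proof}
\label{sec:proof}

\begin{theorem}[Istrate \cite{istrate}]
\label{thm:main}
MIXED KANTIAN EQUILIBRIUM is NP-hard. This remains true for graph games with $r=1-1/m$, where $m$ is a positive integer given in the input.
\end{theorem}

\begin{proof}
Given clauses $C_1,\ldots,C_m$, take as actions the pairs $(i,\ell)$ with $\ell\in C_i$. Say that $(i,\ell)$ and $(j,\ell')$ \emph{clash} if $i\neq j$ and $\ell,\ell'$ are opposite. Both players receive $0$ if their actions have the same index $i$ or clash, and $1$ otherwise. This is a graph game, and it can be constructed in polynomial time.

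Let both players use $x$. Write $p_i$ for the probability that $x$ selects index $i$, and $q$ for the probability of a clash. The two ways of receiving $0$ are disjoint events, and $\sum_i p_i=1$, so
\begin{equation}
\label{eq:key}
U(x)\;=\;1-\sum_{i=1}^{m}p_i^{2}-q
\;=\;1-\frac1m-\sum_{i=1}^{m}\Bigl(p_i-\frac1m\Bigr)^{2}-q .
\end{equation}
Thus $U(x)\geq 1-1/m$ if and only if $q=0$ and every $p_i$ equals $1/m$.

Given a satisfying assignment, choose a true literal from each clause and play these $m$ actions uniformly. Then $q=0$ and every $p_i$ equals $1/m$.

Conversely, suppose $x$ meets these conditions. Since $p_i>0$, we can choose an action $(i,\ell_i)$ in the support of $x$ for each $i$. Since $q=0$, no two of $\ell_1,\ldots,\ell_m$ are opposite. Making them all true satisfies every clause.
\end{proof}

\begin{example}
Let $C_1=\{z,w\}$ and $C_2=\{\neg z\}$. Give the actions $(1,z)$, $(1,w)$, $(2,\neg z)$ probabilities $\alpha,\beta,\gamma$. Identity~\eqref{eq:key} reads
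\[
U(x)=2\beta\gamma=\tfrac12-\bigl(\alpha+\beta-\tfrac12\bigr)^2-\bigl(\gamma-\tfrac12\bigr)^2-2\alpha\gamma .
\]
The payoff $1/2$ is reached only at $\alpha=0$, $\beta=\gamma=1/2$. This strategy spells out the unique satisfying assignment, in which $w$ is true and $z$ is false.
\end{example}

\subsection{What Has Been Removed}
\label{sec:compare}

Written out from the same starting point, SAT, the standard proof has four steps.
\begin{itemize}
\item[(a)] The clauses are satisfiable exactly when Karp's graph has a clique of size $m$.
\item[(b)] If two vertices in the support of $x$ are nonadjacent, then $U$ is affine along the segment that transfers mass between them. So one of them can be removed from the support without decreasing $U$.
\item[(c)] By iterating (b), or by taking a maximizer of smallest support, one may assume that the support is a clique.
\item[(d)] On a clique of size $s$ one has $U(x)=1-\sum_a x_a^2\leq 1-1/s$, with equality for the uniform distribution.
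\end{itemize}
Steps (b) and (c) are the substance of the Motzkin--Straus theorem. Our proof consists of the verification in (a) and the calculation in (d), with the latter applied to the probabilities of clauses instead of those of single actions. It never modifies a strategy, uses no induction or extremal choice, and does not need a maximizer to exist.

The saving is possible because the actions come divided into $m$ blocks within which nothing is paid. This already bounds $U$ by $1-1/m$, and the reduction only asks whether the bound is attained. Steps (b) and (c) determine the exact optimum when it is not attained. We do not recover that value, and the hardness theorem makes no claim about it.

\section{Some Further Remarks on Complexity}
\label{sec:further}

\subsection{Starting from CLIQUE}

The reduction in \cite{istrate} turns the question of a $k$-clique into the target payoff $1-1/k$. This correspondence also follows from~\eqref{eq:key}, which holds for any symmetric clash relation between actions of different indices.

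Given a nonempty simple graph and $k\geq1$, take as actions the pairs $(i,v)$, where $1\leq i\leq k$ and $v$ is a vertex. Let $(i,v)$ and $(j,w)$ clash if $i\neq j$ and $v,w$ are equal or nonadjacent, and define payoffs as before. By~\eqref{eq:key} with $m=k$, a strategy of payoff at least $1-1/k$ has in its support actions $(1,v_1),\ldots,(k,v_k)$ of which no two clash. The vertices $v_1,\ldots,v_k$ then form a $k$-clique. Conversely, given such a clique, the uniform distribution on these $k$ actions has payoff $1-1/k$.

\subsection{Approximately Kantian Strategies}

An agent might settle for a strategy that is only close to optimal. At inverse-polynomial accuracy this does not help. Hardness at this order of accuracy also follows from the Motzkin--Straus theorem; we check that the simpler proof retains it.

\begin{theorem}
\label{thm:approx}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every graph game with $N$ actions, a rational mixed strategy $x$ with $U(x)\geq\max_y U(y)-1/(16N^{2})$.
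\end{theorem}

\begin{proof}
Apply the construction of Theorem~\ref{thm:main} to $m$ clauses with at most three literals each, and run such an algorithm to obtain $x$. For each $i$, select an action $(i,\ell_i)$ that is most probable among those of index $i$. If no two selected actions clash, the clauses are satisfiable. It suffices to prove the converse, since we can then decide satisfiability in polynomial time.

Suppose the clauses are satisfiable. Then $\max_y U(y)=1-1/m$. As $N\geq m$, identity~\eqref{eq:key} gives
\[
\sum_{i=1}^{m}\Bigl(p_i-\frac1m\Bigr)^{2}+q\;\leq\;\frac{1}{16m^{2}} .
\]
Hence $p_i\geq 3/(4m)$ for all $i$, and each selected action has probability at least $1/(4m)$. A clash between two of them would give $q\geq 2/(16m^{2})$, contradicting the displayed inequality.
\end{proof}

\subsection{Membership in NP}

The conclusion of \cite{istrate} asks whether the decision problem lies in NP. It does, as a special case of Vavasis's theorem that the threshold problem for quadratic programming with rational data and linear constraints is in NP \cite{vavasis}. On the simplex, the standard method of guessing a support gives a short direct proof.

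\begin{theorem}
\label{thm:np}
For two-player symmetric games given by rational matrices, MIXED KANTIAN EQUILIBRIUM is in NP, and hence is NP-complete.
\end{theorem}

\begin{proof}
Let $B=(A+A^{T})/2$, so that $U(x)=x^{T}Bx$. The certificate is a set $S$ of actions. The verifier tests whether some probability vector $y$ satisfies
\[
y_a=0\quad(a\notin S),\qquad (By)_a\geq r\quad(a\in S).
\]
Feasibility of a rational system of linear inequalities can be decided in polynomial time \cite{khachiyan}. Any solution has $U(y)=\sum_{a\in S}y_a(By)_a\geq r$.

Conversely, suppose the payoff $r$ can be reached. Let $x$ maximize $U$ on the simplex, which is compact, and let $S$ be the support of $x$. Write $e_a$ for the unit vector of action $a$. For $a,b\in S$ and small $|t|$, the vector $x+t(e_a-e_b)$ is a mixed strategy. The derivative of its payoff at $t=0$, which is $2((Bx)_a-(Bx)_b)$, must therefore vanish. So the numbers $(Bx)_a$ for $a\in S$ all equal their $x$-weighted average $U(x)\geq r$, and $y=x$ solves the system.
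\end{proof}

\section{Conclusions}

The NP-hardness of mixed Kantian equilibria in two-player symmetric games follows from the NP-hardness of SAT by completing one square. The proof also locates the difficulty in strategic terms. Agents who share a strategy but are rewarded for taking different roles must randomize over the roles. Since their draws are independent, whatever the strategy does in one role must be compatible with whatever it does in every other. Meeting all these requirements at once is a satisfiability problem, even when the agents' interests coincide.

\end{document}
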